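# A Short Proof of the NP-Hardness of Channel Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *channel consistency* problem asks whether given per-thread sequences of sends and receives can be interleaved into a legal execution over FIFO channels. Shi, Møldrup, Mathur and Pavlogiannis proved that it is NP-complete even when every receive names its send. This holds in each of three regimes: capacity 1; three threads and capacity 2; and three threads and five capacity-unbounded channels. Their proof consists of three separate reductions, one of which relies on the NP-hardness of verifying sequential consistency.

We give a short, self-contained proof in which the three regimes are three layouts of one reduction from satisfiability. It needs no locks or barriers, and one soundness argument covers all layouts. It also lowers the five channels of the third regime to three. The same authors' three NP-completeness results for the variant without reads-from information follow with little extra work.

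## 1 Introduction

Model checkers and predictive testing tools often know what each thread of a concurrent program does, but not how the threads interleave. They must then decide whether any legal interleaving exists. For shared memory, the complexity of this question was studied by Gibbons and Korach [3]. For FIFO channels, as found in Go, it was studied by Shi, Møldrup, Mathur and Pavlogiannis [6].

They show that the problem takes polynomial time when the number of threads, the number of channels and the capacities are all fixed. Their main hardness theorem [6, Theorem 1.6] gives three regimes in which fixing only some of these parameters leaves the problem NP-complete. This paper gives a simpler proof of that theorem.

### 1.1 Motivating Example

Write $!\mu$ and $?\mu$ for the send and the receive of a message $\mu$. Let messages $u^+,u^-$ share one channel and $v^+,v^-$ share another. Consider two threads that begin as follows:

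$$\tau_1=\;!v^-\cdot\,!u^+\cdots\qquad\qquad \tau_2=\;!u^-\cdot\,!v^+\cdots$$

Read "$u^+$ is sent before $u^-$" as the claim that a variable $x$ is true. Read "$v^+$ is sent before $v^-$" as the claim that $x$ is false. Running $\tau_1$ first makes the first claim, and running $\tau_2$ first makes the second. No schedule makes both, since that would require

$$!u^+<\;!u^-<\;!v^+<\;!v^-<\;!u^+ .$$

A schedule that alternates between the threads makes neither claim. There is no need to exclude it with a lock, because withholding a claim never helps to satisfy a clause. For the same reason, a gadget that forwards a claim may lose it, provided it cannot create one. All our gadgets are one-sided in this sense, which is why they are small.

### 1.2 Summary of Results

There are two variants of the problem, both defined in Section 2. In $\mathsf{VCh}$, each receive specifies the value it obtains. In $\mathsf{VCh\text{-}rf}$, it specifies the send it reads from. We write $t$ for the number of threads, $m$ for the number of channels and $k$ for the largest capacity.

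**Theorem 1.** *$\mathsf{VCh\text{-}rf}$ is NP-complete under each of the following restrictions:*

- *(i) every channel has capacity $1$;*
- *(ii) $t=3$ and $k=2$;*
- *(iii) $t=3$, $m$ is any fixed number at least $3$, and every channel is capacity-unbounded.*

With $m=5$ in (iii), this is [6, Theorem 1.6]. The only earlier proof we know is the original one, and Table 1 compares the two.

| Case | Proof in [6] | Proof here |
|---|---|---|
| (i) | Reduction from sequential consistency with reads-from [3], simulating registers under a lock | One relay per literal occurrence |
| (ii) | Reduction from 3SAT, with a lock channel and five synchronization channels | No relays |
| (iii) | A further reduction from 3SAT, copying the whole assignment exactly for each clause | Relays that move occurrences among three queues |

*Table 1. The proofs of Theorem 1. A relay is a gadget with four events.*

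The same construction yields the other NP-completeness results of that paper [6, Theorems 1.1–1.3].

**Theorem 2.** *$\mathsf{VCh}$ is NP-complete under each of the following restrictions:*

- *(i) all events carry the same value and every channel has capacity $1$;*
- *(ii) $m=1$ and $k$ is any fixed nonnegative integer;*
- *(iii) $t=2$ and every channel is capacity-unbounded.*

The only outside result used in our proofs is the NP-hardness of 3SAT. We do not revisit the algorithms of [6] or its conditional quadratic lower bound.

**Comparison with the original gadgets.** Encoding a bit by the order of two messages comes from [6], and so does our clause gadget. Our relay is their copying block restricted to one of its two channels. The simplification comes from the lock-free variable gadget above, and from seeing that one-way copying suffices. The relay can then be used both to lower capacities and to reorder messages.

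**Outline.** Section 2 fixes the definitions. Section 3 analyzes the gadgets and gives the three layouts, whose schedules are checked in Appendix A. Appendix B proves Theorem 2.

## 2 Preliminaries

We use the model of [6].

### 2.1 Events and executions

**Events.** An event is a send or a receive of a value, performed by a thread on a channel $c$. Each channel has a capacity $\mathsf{cap}(c)\ge 0$.

**Executions and well-formedness.** An execution is a sequence of events. On each channel, the $i$-th receive *reads from* the $i$-th send. The execution is *well-formed* if every receive carries the value of the send it reads from, and every channel $c$ satisfies the following.

- If $\mathsf{cap}(c)>0$ (*asynchronous*), then in every prefix the number of sends on $c$ minus the number of receives on $c$ lies between $0$ and $\mathsf{cap}(c)$.
- If $\mathsf{cap}(c)=0$ (*synchronous*), then the events on $c$ come in adjacent pairs, each a send followed by a receive of another thread.

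### 2.2 Consistency and satisfiability

**Consistency.** An instance of $\mathsf{VCh}$ gives a sequence of events for each thread and a capacity for each channel. A *concretization* is a well-formed interleaving of these sequences. An instance of $\mathsf{VCh\text{-}rf}$ also prescribes the send from which each receive must read, and values are then ignored.

Both problems ask whether the instance is *consistent*, that is, whether it has a concretization. Both are in NP, since an interleaving can be checked in polynomial time. A channel is *capacity-unbounded* if its capacity is at least the number of sends on it.

**The source formula.** Throughout, $\psi$ is a CNF formula with the following properties:

- each clause has two or three literals over distinct variables, and some clause has three;
- each variable occurs at most three times.

Let $L$ be the number of literal occurrences in $\psi$. Satisfiability of such formulas is NP-hard by Tovey's argument [7]. Start from a formula with three literals per clause. For each variable with $r\ge2$ occurrences, replace these by fresh variables $x_1,\dots,x_r$. Then add the clauses $\neg x_i\vee x_{i+1}$, with indices modulo $r$, which force the copies to agree.

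## 3 The Hardness of Channel Consistency with Reads-From

We first describe the gadgets and prove two lemmas about them. Neither lemma depends on the choice of threads, channels or capacities. We then make these choices in three ways.

### 3.1 Wires and Gadgets

**Wires.** A *message* $\mu$ is a send $!\mu$ together with a receive $?\mu$ that must read from it. A *wire* $w$ is a pair of messages $w^+,w^-$ on the same channel. In a concretization with order $<$, call $w$ *on* if $!w^+<\;!w^-$. Since channels are FIFO, this is equivalent to $?w^+<\;?w^-$.

**Gadgets.** A gadget consists of two or three sequences of events, called *rows*. For a list $P$ of wires, $!P^+$ denotes the sequence of the events $!w^+$ with $w\in P$, and similarly for $!P^-$.

| Gadget | Rows |
|---|---|
| $\mathsf{Var}(P,N)$ | row 1 is $!N^-\cdot\,!P^+$, and row 2 is $!P^-\cdot\,!N^+$ |
| $\mathsf{Relay}(u,v)$ | row 1 is $?u^+\cdot\,!v^+$, and row 2 is $!v^-\cdot\,?u^-$ |
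| $\mathsf{Clause}(w_1,\dots,w_d)$ | row $q$ is $?w_q^+\cdot\,?w_{q+1}^-$ for $1\le q\le d$, where $w_{d+1}=w_1$ |

**Layouts.** A *network* for $\psi$ gives each literal occurrence its own nonempty sequence of wires, called its *path*. It has the following gadgets.

- Each variable $x$ has a gadget $\mathsf{Var}(P,N)$. Here $P$ and $N$ list the first wires of the occurrences of $x$ and of $\neg x$, respectively.
- Each two consecutive wires $u,v$ of a path have a gadget $\mathsf{Relay}(u,v)$.
- Each clause has a gadget $\mathsf{Clause}(w_1,\dots,w_d)$ on the last wires of its occurrences.

Each event of each wire thus lies in exactly one row. A *layout* for $\psi$ is any $\mathsf{VCh\text{-}rf}$ instance obtained from a network by concatenating the rows into threads, assigning the wires to channels, and choosing capacities.

**Lemma 3.1.** *If some layout for $\psi$ is consistent, then $\psi$ is satisfiable.*

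*Proof.* Fix a concretization. It respects the order within every row, which gives three facts.

(a) *In $\mathsf{Var}(P,N)$, wires $u\in P$ and $v\in N$ are not both on.* Otherwise
$$!u^+<\;!u^-<\;!v^+<\;!v^-<\;!u^+.$$

(b) *In $\mathsf{Relay}(u,v)$, if $v$ is on then so is $u$.* Indeed,
$$?u^+<\;!v^+<\;!v^-<\;?u^-.$$

(c) *In $\mathsf{Clause}(w_1,\dots,w_d)$, some wire is on.* Otherwise
$$?w_1^-<\;?w_1^+<\;?w_2^-<\dots<\;?w_d^+<\;?w_1^-.$$

By (c) and (b), every clause contains an occurrence whose first wire is on. By (a), no two of these occurrences are complementary. Hence some assignment makes all of them true. ∎

For the converse, suppose a satisfying assignment is given. Call a wire *true* or *false* according to the value of its literal. The *leading* message of $w$ is $w^+$ if $w$ is true, and $w^-$ otherwise. The other message is *trailing*. Note that a gadget contains either the two sends or the two receives of each of its wires.

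**Lemma 3.2.** *Given a satisfying assignment, the rows of each gadget can be interleaved so that, for each of its wires, the event of the leading message precedes that of the trailing message.*

*Proof.* In a variable gadget, execute row 1 and then row 2 if the variable is true. Otherwise execute row 2 and then row 1. Treat a relay in the same way, according to the value of its literal.

In a clause gadget, we may assume by cyclic symmetry that $w_1$ is true. Begin with $?w_1^+$. Then, for $q=2,\dots,d$, execute both receives of $w_q$, the leading one first. End with $?w_1^-$. Each $?w_q^+$ precedes $?w_{q+1}^-$, so all rows are respected. ∎

We call this interleaving the *run* of the gadget.

### 3.2 Hardness with 3 Threads and Capacity 2

**Overview.** The variable gadgets send directly to the clause gadgets.

**Reduction.** Each path is a single wire, with its own channel of capacity 2. List the variable gadgets and then the clause gadgets. For $q=1,2,3$, let thread $\tau_q$ be the concatenation of the $q$-th rows along this list, where a missing row is empty.

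**Lemma 3.3.** *This layout is consistent iff $\psi$ is satisfiable.*

The layout has $4L$ events, so Theorem 1(ii) follows.

### 3.3 Hardness with Capacity 1

**Overview.** Two channels of capacity 1, joined by a relay, replace each channel of capacity 2.

**Reduction.** Each path has two wires, and each wire has its own channel of capacity 1. The variable and clause gadgets form $\tau_1,\tau_2,\tau_3$ as in Section 3.2. Each row of each relay is a further thread.

**Lemma 3.4.** *This layout is consistent iff $\psi$ is satisfiable.*

The layout has $8L$ events, so Theorem 1(i) follows.

### 3.4 Hardness with 3 Threads and 3 Capacity-Unbounded Channels

**Overview.** Occurrences are produced variable by variable, but consumed clause by clause. When wires share channels they must be reordered in between, and relays do this.

**Reduction.** Treat the literal occurrences as tokens in three FIFO queues $Q_1,Q_2,Q_3$, initially empty. A *move* removes the front token of a queue and appends it to a queue. Moving a token from $Q_1$ to $Q_1$ *rotates* $Q_1$. Carry out the following procedure, which depends only on $\psi$.

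1. For each variable, *load* its at most three occurrences by appending them to distinct queues.
2. Move all tokens of $Q_2$ and $Q_3$ to $Q_1$.
3. Process the clauses one at a time. Let the current clause have occurrences $o_1,\dots,o_d$.
   - For $q=2,\dots,d$, rotate $Q_1$ until $o_q$ is in front, and move $o_q$ to $Q_q$.
   - Rotate $Q_1$ until $o_1$ is in front.
   - *Unload* the clause by removing each $o_q$ from the front of $Q_q$. This leaves $Q_2$ and $Q_3$ empty again.

Each stay of a token in $Q_i$, from an append to the next removal, becomes a wire on channel $c_i$. The successive stays of a token form its path. Loads, moves and unloads then correspond to variable gadgets, relays and clause gadgets, respectively.

List the gadgets in the order of these steps, and let $\tau_q$ be the concatenation of their $q$-th rows. The capacity of $c_i$ is the number of sends on it.

**Lemma 3.5.** *This layout is consistent iff $\psi$ is satisfiable.*

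The procedure makes at most $L+L^2$ moves, so the layout is computable in polynomial time. This gives Theorem 1(iii) for $m=3$. For larger $m$, append to $\tau_1$ one send and its receive on each of $m-3$ fresh channels of capacity 1. These channels are capacity-unbounded and do not affect consistency.

## 4 Other Related Work

**Ordering problems.** Representing a violated clause by a cycle of ordering constraints goes back at least to Papadimitriou's work on serializability [5]. Viewing satisfiability as the choice of one literal per clause, with no two complementary, is familiar from Karp's reduction to Clique [4].

**Event-driven programs.** Abdulla, Atig, Govind, Grahn and Thinniyam [1] prove NP-completeness of consistency for event-driven traces with twelve handlers. Their model combines FIFO mailboxes with shared memory. They also start from formulas with at most three occurrences per variable, encode truth values by message order, and rearrange messages by repeated posting.

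**Queue layouts and shuffles.** Dujmović and Wood [2] show that every graph has a subdivision with a two-queue layout. Section 3.4 follows the same principle, with relays as subdivision vertices. Theorem 2(ii) is closely related to the NP-completeness of deciding whether a word is a shuffle of given words [8], which we do not use.

## 5 Conclusion

The three NP-hard regimes of channel consistency with reads-from identified in [6] come from one reduction. Its soundness rests on three chains of inequalities, and its completeness on one explicit schedule per regime. We have not determined the complexity of $\mathsf{VCh\text{-}rf}$ with three threads and fewer than three capacity-unbounded channels.

## References

[1] P. A. Abdulla, M. F. Atig, R. Govind, S. Grahn and R. S. Thinniyam. Checking consistency of event-driven traces. arXiv:2508.07855, 2025.

[2] V. Dujmović and D. R. Wood. Stacks, queues and tracks: Layouts of graph subdivisions. *Discrete Math. Theor. Comput. Sci.* 7 (2005), 155–202.

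[3] P. B. Gibbons and E. Korach. Testing shared memories. *SIAM J. Comput.* 26 (1997), 1208–1244.

[4] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972, 85–103.

[5] C. H. Papadimitriou. The serializability of concurrent database updates. *J. ACM* 26 (1979), 631–653.

[6] Z. Shi, L. Møldrup, U. Mathur and A. Pavlogiannis. The complexity of testing message-passing concurrency. *Proc. ACM Program. Lang.* 10, POPL (2026). arXiv:2505.05162.

[7] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8 (1984), 85–89.

[8] M. K. Warmuth and D. Haussler. On the complexity of iterated shuffle. *J. Comput. Syst. Sci.* 28 (1984), 345–358.

## A Proofs for Section 3

In all three lemmas, consistency implies satisfiability by Lemma 3.1. For the converse, fix a satisfying assignment and the runs given by Lemma 3.2.

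*Proof of Lemma 3.3.* Concatenate the runs in the order of the list. This is an interleaving of the threads. Each channel sees $!\mu\cdot\,!\nu\cdot\,?\mu\cdot\,?\nu$, where $\mu$ is the leading message of its wire and $\nu$ the trailing one. This respects reads-from and capacity 2. ∎

*Proof of Lemma 3.4.* Concatenate the runs of the variable and clause gadgets as above. Consider a path $u,v$. Let $a\in\{+,-\}$ be the sign of its leading messages, and let $b$ be the other sign. Let $R^s$ be the relay row that consists of $?u^s$ and $!v^s$.

Insert $R^a$ immediately after $!u^a$, and $R^b$ immediately after $?v^a$. Doing so for every path gives an interleaving of all threads. The events of the path occur in the order

$$!u^a,\quad R^a,\quad !u^b,\quad ?v^a,\quad R^b,\quad ?v^b .$$

For both $w=u$ and $w=v$, the channel of $w$ therefore sees $!w^a\cdot\,?w^a\cdot\,!w^b\cdot\,?w^b$. This respects reads-from and capacity 1. ∎

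*Proof of Lemma 3.5.* Concatenate the runs in the order of the list. This is an interleaving of the threads, and no capacity can be exceeded. It remains to show that every receive finds its own message at the front of its channel. We maintain the following invariant:

> Between runs, the content of $c_i$ is that of $Q_i$, with each token replaced by the leading and then the trailing message of its current wire.

Initially both are empty. A load, move or unload removes at most one token from $Q_i$, and that token is in front before the step. By Lemma 3.2, the run receives the two corresponding front messages of $c_i$ in the right order.

The step also appends at most one token to $Q_i$. By Lemma 3.2, the run sends the two corresponding messages with the leading one first. In a rotation these sends and receives interleave on $c_1$, but sending to the back does not disturb the two messages in front. Hence every receive reads from its own send, and the invariant is preserved. ∎

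## B Lower Bounds without Reads-From

We prove the three parts of Theorem 2. Each instance below has $O(L)$ events.

### B.1 Hardness with One Value

**Reduction.** Let $I$ be the layout of Section 3.3. For each message $\mu$, add a fresh channel of capacity 1. Put a send on it immediately after $!\mu$ in the thread of $!\mu$. Put a receive on it immediately before $?\mu$ in the thread of $?\mu$. Give all events the same value and drop the reads-from relation. Call the result $I'$.

**Lemma B.1.** *$I'$ is consistent iff $I$ is consistent.*

*Proof.* Making the same insertions in a concretization of $I$ gives one of $I'$.

Conversely, in a concretization of $I'$, the fresh channels force $!\mu<\;?\mu$ for every $\mu$. Each original channel has two messages and capacity 1, so it sees a send, a receive, a send and a receive, in that order. Only one send precedes the first receive, so these two events belong to the same message. The last two then do as well. Deleting the added events therefore gives a concretization of $I$. ∎

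### B.2 Hardness with One Channel

**Reduction.** Use a single channel of any capacity $k\ge0$. Replace each send or receive of $I'$ on a channel $c$ by a *send* of the value $(\mathsf{snd},c)$ or $(\mathsf{rcv},c)$, respectively.

Each channel $c$ of $I'$ has equally many sends and receives, say $r_c$ of each. Add a *monitor* thread for $c$ that receives the sequence of values $\big((\mathsf{snd},c)\,(\mathsf{rcv},c)\big)^{r_c}$. Call the result $I''$.

**Lemma B.2.** *$I''$ is consistent iff $I'$ is consistent.*

*Proof.* An interleaving of $I'$ is well-formed exactly when sends and receives alternate on each channel, starting with a send. Given one, translate its events and follow each immediately by the next receive of the relevant monitor. The result is well-formed for every $k$. This includes $k=0$, because monitors never send.

Conversely, in a concretization of $I''$, the sequence of values sent equals the sequence received. Only the monitor of $c$ receives values that mention $c$, so these values are sent in the required alternating order. The order of the sends is therefore a concretization of $I'$. ∎

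### B.3 Hardness with 2 Threads

**Reduction.** Start from the layout of Section 3.2, drop the reads-from relation, and keep the variable gadgets. For each clause, number its wires $w_1,\dots,w_d$ in the order of their variable gadgets. Put them all on one capacity-unbounded channel reserved for that clause. Give $w_q^+$ the value $q-1$ and $w_q^-$ the value $q$.

Replace the clause gadget by two rows on this channel. Row 1 receives the values $0,1,\dots,d$, and row 2 receives the values $1,\dots,d-1$. Only the threads $\tau_1$ and $\tau_2$ remain.

**Lemma B.3.** *This instance is consistent iff $\psi$ is satisfiable.*

*Proof.* **Consistency ⇒ satisfiability.** As before, call $w$ on if $!w^+<\;!w^-$. Fact (a) in the proof of Lemma 3.1 concerns only sends, so it still holds. It therefore suffices to find a wire that is on in each clause.

Among the messages that row 1 receives, the one of value $0$ has sign $+$ and the one of value $d$ has sign $-$. So for some $q$, the one of value $q-1$ has sign $+$ and the one of value $q$ has sign $-$. These are $w_q^+$ and $w_q^-$. They are received in this order, so $w_q$ is on.

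**Satisfiability ⇒ consistency.** Execute the runs of the variable gadgets. The variables of a clause are distinct, so its channel now holds the two messages of $w_1$, then those of $w_2$, and so on, each pair with its leading message first.

Empty the channels clause by clause. For each clause, choose a true wire $w_i$. Row 1 takes
$$w_1^+,\dots,w_i^+,\;w_i^-,\dots,w_d^-,$$
which appear in this order and have values $0,\dots,d$. Row 2 takes the remaining messages
$$w_1^-,\dots,w_{i-1}^-,\;w_{i+1}^+,\dots,w_d^+,$$
which appear in this order and have values $1,\dots,d-1$. ∎
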